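\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Oddness of Equilibria and Convergence under Discretization in Almost Every Continuous Bayesian Game with Finite Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$-player general-sum Bayesian games with finite action sets, compact metric type spaces carrying atomless measures, and a continuous prior density with positive marginals. We prove that for almost all continuous utilities, in the sense of prevalence, the number of Bayesian Nash Equilibria (BNE) is finite and odd, and all of them are pure. In these games, the entire equilibrium set of the discretized game converges to the entire set of BNE. With $n$ independently sampled types per player, the $L^1$ error of the strategies is $O(n^{-1/2})$ in probability, in any dimension and without smoothness; the constant depends on the game. For types in $[0,1]$ and a positive $C^r$ density, the same conclusions hold on an open dense set of $C^r$ utilities, $1\le r\le\infty$. The two notions of genericity cannot be exchanged. Already with two players and two actions, finiteness is neither Baire generic among continuous utilities nor prevalent among $C^\infty$ utilities.
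\end{abstract}

\section{Introduction}
In many applications of Bayesian games \cite{harsanyi67}, such as auctions, market entry, and security, a player's private information ranges over a continuum. Such games are commonly solved by keeping finitely many types. Equilibria of the infinite game exist under broad conditions \cite{mw}, although they need not be pure \cite{rr} without structure such as single crossing \cite{athey}. Huang and Zhu \cite{hz} show that, for continuous utilities and a continuous prior density, some subsequence of the equilibria of uniformly discretized games converges weakly to some BNE. They point out that this gives no guarantee at any finite level. It also leaves open how many BNE there are, and whether discretization misses some of them.

Existing quantitative results either bound incentives or require additional structure. The authors of \cite{bfo} and \cite{zch} bound the gain from deviation after discretization in auctions and in subnetwork zero-sum games, respectively. A small gain does not imply that the strategies are near an exact BNE. The authors of \cite{gxz} obtain error bounds for quantization and sampling in games with convex action sets under growth conditions, and \cite{tx} gives finite-sample rates under conditions that make the equilibrium unique. For a repayment game on sampled networks, \cite{elk} approximates those equilibria that have strict margins and an invertible equilibrium equation. In finite games, nondegeneracy need not be assumed: Wilson \cite{wilson} and Harsanyi \cite{harsanyi73} prove that almost every finite game has an odd number of equilibria, and Harsanyi shows that all are regular. To our knowledge, no such theorem is available for a continuum of correlated types with interdependent utilities.

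In this paper, we prove that theorem in a model containing the one of \cite{hz}, and use it to determine what discretization computes. We define regular BNE without differentiating the utilities. For almost all continuous utilities, every BNE is regular (Theorem \ref{thm:prev}). Whenever this is so, the number of BNE is odd, every equilibrium of a fine discretization is near a BNE, and every BNE is near such an equilibrium (Theorem \ref{thm:odd}). The error is at most a multiple of the modulus of continuity for grids, and is $O(n^{-1/2})$ in probability for sampling (Theorem \ref{thm:rate}). Section \ref{sec:smooth} treats types in $[0,1]$ and completes the following table, which records whether finiteness is a generic property. The negative entries use two players, two actions, and a uniform prior.
\begin{center}
\begin{tabular}{l|ll}
 & Prevalence & Baire category\\ \hline
Continuous utilities & yes (Theorem \ref{thm:prev}) & no (Proposition \ref{prop:baire})\\
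$C^\infty$ utilities, positive $C^\infty$ density & no (Proposition \ref{prop:shy}) & yes (Theorem \ref{thm:smooth})
\end{tabular}
\end{center}

Harsanyi's proof applies Sard's theorem to polynomial equations. Here the unknown is a function, and the best response is discontinuous. We show that a sufficiently rough perturbation of the utilities makes the equilibrium equation continuously differentiable. The idea that rough perturbations smooth averages comes from the regularization of differential equations by noise \cite{cg,hp}, and its use for prevalence is due to Galeati and Gubinelli \cite{gg}. Prevalence was brought to equilibrium analysis in \cite{az,sz}. The additional difficulty here is that one perturbation must work for every modulus of continuity, and uniformly over an infinite-dimensional set of strategies. We resolve it by noting that the interim payoffs of any game lie in the range of a Hilbert--Schmidt operator. Their metric entropy is therefore bounded by a power that does not depend on the game.

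\section{Bayesian Games with Atomless Types}
The game $\Gamma$ has players $i=1,\dots,N$, where $N\ge2$. Player $i$ has a finite set $A_i$ of at least two actions, and these sets are disjoint. His type space $\Theta_i$ is a compact metric space with an atomless Borel probability measure $\mu_i$ of full support. The prior has a continuous density $b\ge0$ with respect to $\mu_1\otimes\dots\otimes\mu_N$, and its marginal densities $\bar b_i$ are positive. For each action profile $a$, the utility $\bar u_i^a$ is continuous on $\Theta_1\times\dots\times\Theta_N$. As in \cite{hz}, we absorb the prior by setting $u_i^a:=b\,\bar u_i^a$. The model of \cite{hz} is the case $N=2$, $\Theta_i=[0,1]$, with Lebesgue measure.

We fix everything except the utilities, which range over a separable Banach space $\mathcal U$ under the supremum norm. ``Almost every'' has the following standard meaning \cite{christensen,hsy}.

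\begin{definition}[Prevalence]
A universally measurable subset of a separable Fr\'echet space is \emph{shy} if some Borel probability measure vanishes on all of its translates. Its complement is then \emph{prevalent}.
\end{definition}
Prevalent sets are dense, and in finite dimensions shy means Lebesgue null. Below, $C$ denotes a constant that may depend on the game and may change from line to line.

\subsection{Reformulation by Interim Payoffs}
Let $\Omega$ be the disjoint union of the $\Theta_i$, with the measure $\mu:=\sum_i\mu_i$. A \emph{field} $f$ is a measurable function on $\Omega$ that takes values in $\mathbb R^{A_i}$ on $\Theta_i$. We write
\[
|f(\theta)|:=\max_a|f_a(\theta)|,\qquad \|f\|:=\sup_\theta|f(\theta)|,\qquad \|f\|_p^p:=\int\sum_a|f_a|^p\,d\mu .
\]
A behavioral strategy \emph{profile} is a field of probability vectors. Let $E$ be the Banach space of continuous fields. Its dual $E^*$ consists of vector measures, and convergence in $E^*$ always means weak$^*$ convergence. A field $x$ and a measure $\nu$ define $x\nu\in E^*$ by $\ip{x\nu}{g}=\int x\cdot g\,d\nu$. We identify $x$ with $x\mu$. Define $U:E^*\to E$ by
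\[
U(\lambda)_{a_i}(\theta_i):=\sum_{a_{-i}}\int u_i^{a}(\theta_i,\theta_{-i})\prod_{j\ne i}\lambda_{a_j}(d\theta_j).
\]
Each $u_i^a$ is a uniform limit of sums of products of continuous functions of one type. Hence, on bounded sets, the polynomial map $U$ and its derivative $(\lambda,\rho)\mapsto DU(\lambda)\rho$ are continuous from the weak$^*$ topology to the norm topology. In particular, they map bounded sets into compact sets. Moreover,
\begin{equation}\label{eq:DU}
\frac{U(\lambda_n+t_n\rho_n)-U(\lambda_n)}{t_n}\to DU(\lambda)\rho\quad\text{in }E
\qquad\text{if }\lambda_n\to\lambda,\ \rho_n\to\rho,\ t_n\to0 .
\end{equation}

A profile $s$ is an \emph{$\eta$-best response} to a field $v$ at $\theta$ if every action $a$ used by $s(\theta)$ satisfies $v_a(\theta)\ge\max_{a'}v_{a'}(\theta)-\eta$. We omit $\eta$ when it is zero. Let $\mathcal P$ be the set of measures $\nu=\sum_i\nu_i$, with $\nu_i$ a probability on $\Theta_i$, under the weak topology. An \emph{equilibrium of $\Gamma[\nu]$} is a profile $s$ that is $\nu$-almost everywhere (a.e.) a best response to $U(s\nu)$.

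Since $U(\sigma)/\bar b_i$ is player $i$'s interim expected utility, the equilibria of $\Gamma[\mu]$ are the BNE of $\Gamma$. We denote their set by $\mathcal B$ and identify profiles that agree a.e. If $\nu$ has finite support, then $\Gamma[\nu]$ is a finite Bayesian game. Uniform weights on $\{1/n,\dots,n/n\}$ give the level-$n$ game of \cite{hz}. The next lemma is the convergence result of \cite{mw,hz} in our notation.

\begin{lemma}[Limits of Equilibria]\label{lem:closed}
Let $\nu^n\to\mu$ in $\mathcal P$ and $\eta_n\to0$. If $s_n$ is $\nu^n$-a.e.\ an $\eta_n$-best response to $w_n:=U(s_n\nu^n)$, then along a subsequence $s_n\nu^n\to\sigma$ and $w_n\to U(\sigma)$ for some BNE $\sigma$.
\end{lemma}
\begin{proof}
A limit point of $s_n\nu^n$ has nonnegative components that add up to $\mu_i$ on $\Theta_i$. It is therefore a profile $\sigma$, and $w_n\to U(\sigma)$ along the subsequence. Now pass to the limit in $\ip{s_n\nu^n}{w_n}\ge\int\max_a w_{n,a}\,d\nu^n-N\eta_n$.
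\end{proof}

\subsection{Regular Equilibria}
For a field $v$, let $\beta(v)$ be the pure best response, with ties broken by a fixed order. Let $\gamma_v(\theta)$ be the gap between the two largest coordinates of $v(\theta)$. If $s$ is an $\eta$-best response to $v'$ at $\theta$, then
\begin{equation}\label{eq:gap}
s(\theta)\ne\beta(v)(\theta)\quad\Longrightarrow\quad\gamma_v(\theta)\le2|v'(\theta)-v(\theta)|+\eta .
\end{equation}
For $a\in A_i$, let $\one_a\in E$ equal the unit vector of $a$ on $\Theta_i$ and zero elsewhere. If $t>0$ and $s^{a,\pm}$ are any best responses to $v\pm t\one_a$, then
\begin{equation}\label{eq:ties}
\nu\{\gamma_v<t\}\le\sum_a\ip{(s^{a,+}-s^{a,-})\nu}{\one_a}.
\end{equation}
Indeed, all the integrands are nonnegative, and where $\gamma_v<t$ the integrand of a maximizing action equals one.

\begin{definition}[Regular BNE]\label{def:reg}
A BNE $\sigma$ with payoff field $w:=U(\sigma)$ is \emph{regular} if the following two conditions hold.
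\begin{enumerate}[(R1)]
\item There is a bounded linear map $Q:E\to E^*$ such that, for all $h,g\in E$,
\[
\ip{\beta(w+th)-\sigma}{g}=t\ip{Qh}{g}+o(t)\qquad\text{as }t\downarrow0 .
\]
\item The compact operator $L:=DU(\sigma)Q$ on $E$ does not have the eigenvalue $1$.
\end{enumerate}
A game is regular if all of its BNE are regular.
\end{definition}
Thus a small change of payoffs has a first-order effect on play, and no nonzero change reproduces itself. Taking $h=0$ in (R1) shows that $\sigma=\beta(w)$ a.e., and we always use this pure version of $\sigma$. By (R1), \eqref{eq:ties}, and then \eqref{eq:gap},
\begin{equation}\label{eq:margin}
\mu\{\gamma_w\le t\}\le Ct\quad(t\ge0),\qquad\|\beta(v)-\sigma\|_1\le C\|v-w\|\quad(v\in E).
\end{equation}
From \eqref{eq:DU}, we also obtain
\begin{equation}\label{eq:L}
Lh=\lim_{t\downarrow0}\frac{U(\beta(w+th))-U(\beta(w))}{t}\quad\text{in }E .
\end{equation}

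The irregular games form an analytic, hence universally measurable, subset of $\mathcal U$. To see this, note that the pairs consisting of a game and a BNE form a closed set, and that the difference quotients in (R1) and \eqref{eq:L} are Borel functions of all their arguments. Failure of convergence, of additivity, of a given integer bound on $Q$, or of (R2) is witnessed by finitely many fields and a sequence of values of $t$. Analytic sets are closed under projections and under countable unions and intersections.

\section{Regularization of Best Responses by Noise}
For $z\in E$, let $\Gamma_z$ be the game with utilities $\bar u_i^a+z_{a_i}(\theta_i)/\bar b_i(\theta_i)$. Its payoff field at a profile $\sigma$ is $z+U(\sigma)$. We construct a random $z$ whose law does not depend on the utilities. It is drawn once and is known to all players.

First, we choose a continuous $\phi:\Omega\to[0,1]$ that is uniformly distributed under each $\mu_i$. To obtain it, take a dense sequence $(c_m)$ in the unit ball of $C(\Theta_i)$ and independent standard normal variables $Y_m$. The function $\sum_m2^{-m}Y_mc_m$ almost surely separates any two given points. The diagonal is $\mu_i\otimes\mu_i$-null, so by Fubini's theorem some continuous realization has an atomless law under $\mu_i$. We compose this realization with its distribution function.

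Next, fix a dense sequence $(d_m)_{m\ge1}$ in the unit ball of $E$ that contains every $\one_a$, and let $\mathcal D$ be its linear span. With $n_k:=2^{k^2}$ and independent standard normal coefficients, define
\begin{gather*}
\xi_{k,a}(\theta):=n_k^{-1/2}\sum_{l=1}^{n_k}\big(Z_{k,a,l}\cos2\pi l\phi(\theta)+Z'_{k,a,l}\sin2\pi l\phi(\theta)\big),\\
\xi:=\sum_{k\ge1}2^{-k}\xi_k,\qquad\zeta:=\sum_{m\ge1}2^{-m}Z''_md_m .
\end{gather*}
For each $\theta$, the vector $\xi_k(\theta)$ is standard normal. If $\mathbf Z_k$ is the vector of all coefficients of $\xi_k$, then
\begin{equation}\label{eq:iso}
\|\xi_k\|_2=(2n_k)^{-1/2}\|\mathbf Z_k\|_{\ell^2}.
\end{equation}
By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $n_k$ is at most twice its maximum over $O(n_k)$ equally spaced points. Thus $\mathbb E\|\xi_k\|\le C\sqrt{\log n_k}\le Ck$, and both series converge in $E$ almost surely. The term $\xi$ will make the equilibrium equation differentiable, and $\zeta$ will make its solutions nondegenerate.

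We now build a space adapted to the game. Write $U(x)=\sum_iU_i(x,\dots,x)$. Here $U_i((x^j)_{j\ne i})$ is the multilinear map that gives player $i$'s payoffs, extended by zero outside $\Theta_i$, when each opponent $j$ uses the restriction of $x^j$ to $\Theta_j$. Define a seminorm on the space $L^2$ of square-integrable fields by
\[
[x]^2:=\sum_m2^{-m}\ip{x}{d_m}^2+\sum_{i\ne j}\sum_{a_{-j}}\int\Big(\sum_{a_j}\int u_i^a(\theta)\,x_{a_j}(\theta_j)\,\mu_j(d\theta_j)\Big)^2\prod_{l\ne j}\mu_l(d\theta_l).
\]
This has the form $[x]^2=\int\ip{x}{g_y}^2\pi(dy)$, with a finite measure $\pi$ and uniformly bounded fields $g_y$. In particular, $[x]\le C\|x\|_1$.

\begin{lemma}[Adapted Hilbert Space]\label{lem:H}
There is a separable Hilbert space $H\subset L^2$ with $\|f\|_2\le\|f\|_H$ and the following properties.
\begin{enumerate}[(a)]
\item $\mathcal D$ is a dense subspace of $H$, and $\|d_m\|_H\le C2^{m/4}$. Hence the series $\zeta$ converges in $H$ almost surely.
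\item For $0<\delta\le r$, the ball of radius $r$ in $H$ contains a $\delta$-net for $\|\cdot\|_2$ with at most $\exp(C(r/\delta)^5)$ elements.
\item Each $U_i$ maps bounded subsets of $(L^2)^{N-1}$ into compact subsets of $H$, and for every $j\ne i$,
\[
\|U_i((x^l)_{l\ne i})\|_H\le C\big([x^j]\,\|x^j\|_2\big)^{1/2}\prod_{l\ne i,j}\|x^l\|_2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The map $U_i$ applies the integral operator with kernel $u_i$ to the tensor product of its arguments. Let $K$ be the direct sum of these $N$ operators. It is Hilbert--Schmidt, so its $m$-th singular value is at most $Cm^{-1/2}$. For each $l\ge1$, it is therefore within $C2^{-l/2}$ of an operator of rank at most $2^l$. Since $\mathcal D$ is dense in $L^2$, we can take the range of that operator in $\mathcal D$.

Let $V_l$ be spanned by the first $l$ of these ranges and by $d_1,\dots,d_l$. Let $P_l$ be the orthogonal projection of $L^2$ onto $V_l$, with $P_0=0$. Then $\dim V_l\le2^{l+2}$, $\bigcup_lV_l=\mathcal D$, and $\|(I-P_l)K\|\le C2^{-l/2}$. Set
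\[
\|f\|_H^2:=\sum_{l\ge1}2^{l/2}\|(P_l-P_{l-1})f\|_2^2,\qquad\|f\|_+:=\sup_{l\ge0}2^{l/2}\|(I-P_l)f\|_2 .
\]
Part (a) is immediate. For (b), we have $\|(I-P_l)f\|_2\le2^{-l/4}\|f\|_H$. Take the least $l$ with $2^{-l/4}r\le\delta/2$. Then $\dim V_l\le C(r/\delta)^4$, and the part of the ball in $V_l$ has a $\delta/2$-net of size at most $(1+4r/\delta)^{\dim V_l}$.

For (c), splitting the following sum at $2^{l/2}=\|f\|_+/\|f\|_2$ gives
\[
\|f\|_H^2\le\sum_{l\ge1}2^{l/2}\min\{\|f\|_2^2,\,2^{1-l}\|f\|_+^2\}\le C\|f\|_2\|f\|_+ .
\]
The tail of the same sum shows that sets bounded in $\|\cdot\|_+$ are relatively compact in $H$. For $f=U_i((x^l)_{l\ne i})$, the choice of $V_l$ gives $\|f\|_+\le C\prod_{l\ne i}\|x^l\|_2$. The Cauchy--Schwarz inequality gives $\|f\|_2\le[x^j]\prod_{l\ne i,j}\|x^l\|_2$.
\end{proof}

\begin{lemma}[Differentiability of Best Responses]\label{lem:noise}
Almost surely, $\xi$ has the following properties.
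\begin{enumerate}[(a)]
\item For each $r$, there is $C_r$ such that $\mu\{\gamma_{\xi+f}\le t\}\le C_rt$ for all $t\ge0$ and $\|f\|_H\le r$.
\item For each $g\in\mathcal D$, the function $f\mapsto\ip{\beta(\xi+f)}{g}$ is $C^1$ on $H$.
\item The map $T(f):=U(\beta(\xi+f))$ is $C^1$ from $H$ to $H$. Its range is relatively compact, and each $DT(f)$ is compact.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: averaging over the fine scales.} For $x\in\mathbb R^{A_i}$ and a standard normal vector $Z$, let
\[
G_k(x):=\mathbb E\,\beta(x+3^{-1/2}2^{-k}Z),\qquad k\ge0 .
\]
The first and second derivatives of $G_k$ are bounded by $C2^k$ and $C4^k$, respectively. Adding variances gives $G_{k-1}(x)=\mathbb E\,G_k(x+2^{-k}Z)$. Put $\xi^k:=\sum_{l\le k}2^{-l}\xi_l$ and define the profile $R_k(f):=G_k(\xi^k+f)$.

The Gateaux derivative of $R_k:H\to L^2$ is multiplication by $DG_k(\xi^k+f)$. These multiplication operators are uniformly bounded on $L^2$ and strongly continuous in $f$. The unit ball of $H$ is relatively compact in $L^2$ by Lemma \ref{lem:H}(b), so they are norm continuous as operators from $H$ to $L^2$. Thus $R_k$ is $C^1$. By Lemma \ref{lem:H}(c), $T_k:=U\circ R_k$ is a $C^1$ map of $H$ whose derivatives are compact and have norm at most $C2^k$.

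\emph{Step 2: increments.} We claim that almost surely, for all large $k$,
\begin{equation}\label{eq:incr}
[R_k(f)-R_{k-1}(f)]+[DR_k(f)h-DR_{k-1}(f)h]\le C2^{-6k}\quad\text{if }\|f\|_H\le k,\ \|h\|_H\le1 .
\end{equation}
Fix such $f,h$, condition on $\xi_1,\dots,\xi_{k-1}$, and let $X$ be either of the two fields in brackets. The identity relating $G_{k-1}$ to $G_k$ shows that $X(\theta)$ has mean zero. By the derivative bounds, Cauchy--Schwarz, and \eqref{eq:iso}, the map $\mathbf Z_k\mapsto X\in L^1$ is Lipschitz with constant $\ell_k:=C2^kn_k^{-1/2}$.

An $\ell$-Lipschitz function of a standard normal vector has variance at most $\ell^2$, and it exceeds its mean by $x$ with probability at most $e^{-x^2/(2\ell^2)}$ \cite[Theorems 3.20 and 5.6]{blm}. The first fact, applied to each $\ip{X}{g_y}$, gives $\mathbb E([X]^2)\le C\ell_k^2$. The second, applied to $[X]$, then gives, for large $k$,
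\[
\mathbb P\big([X]>2\cdot2^{-6k}\big)\le\exp\big(-2^{k^2-14k}/C\big).
\]
Take $2^{-8k}$-nets for $f$ and $h$ from Lemma \ref{lem:H}(b). There are at most $\exp(Ck^52^{40k})$ pairs of net points, so the union bound is summable in $k$. Moving $(f,h)$ to the nets changes $X$ in $L^1$ by at most $C4^k2^{-8k}$, again by Cauchy--Schwarz. The Borel--Cantelli lemma proves \eqref{eq:incr}.

\emph{Step 3: convergence.} Expand $T_k-T_{k-1}$ by replacing one argument of $U_i$ at a time, and differentiate in the direction $h$ by the product rule. In both the difference and its derivative, each term has one of the two increments in \eqref{eq:incr} as an argument. At most one argument is differentiated, and its $L^2$ norm is at most $C2^k$. The other arguments are bounded. By Lemma \ref{lem:H}(c), each term has $H$-norm at most $C2^{-3k}2^k$.

Hence $T_k$ and $DT_k$ converge uniformly on bounded subsets of $H$. The limit is $C^1$ with compact derivatives. By \eqref{eq:incr}, for each $g\in\mathcal D$, the functions $\ip{R_k(\cdot)}{g}$ also converge to a $C^1$ function whose derivative is bounded on bounded sets. It follows that $R_k(f)$ converges weakly in $L^2$ to a profile $R(f)$, and that $\lim_kT_k=U\circ R$.

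\emph{Step 4: the limit is the best response.} We have $x\cdot G_k(x)\ge\max_ax_a-C2^{-k}$, and $\xi^k\to\xi$ uniformly. Therefore $\ip{R(f)}{\xi+f}\ge\int\max_a(\xi+f)_a\,d\mu$, so $R(f)$ is a.e.\ a best response to $\xi+f$. For $\|f\|_H\le r$ and $0<t\le1$, \eqref{eq:ties} and Step 3 give
\[
\mu\{\gamma_{\xi+f}<t\}\le\sum_a\ip{R(f+t\one_a)-R(f-t\one_a)}{\one_a}\le C_rt .
\]
This proves (a). In particular, ties have measure zero and $R(f)=\beta(\xi+f)$ a.e. Parts (b) and (c) now follow from Step 3 and Lemma \ref{lem:H}(c).
\end{proof}

The next lemma is a form of the Sard--Smale theorem \cite{smale} for the law of $\zeta$; compare \cite{sz}.

\begin{lemma}[Regular Values]\label{lem:sard}
Fix $\xi$ as in Lemma \ref{lem:noise} and let $F:=I-T$. For almost every $\zeta$, the operator $DF(f)$ is invertible at every solution $f\in H$ of $F(f)=\zeta$.
\end{lemma}
\begin{proof}
Each $DF(f)$ is Fredholm of index zero, and $F$ is a closed map because $T$ has relatively compact range. Let $O_m$ be the open set of $f$ for which the range of $DF(f)$ and $d_1,\dots,d_m$ together span $H$. Since $\mathcal D$ is dense, the sets $O_m$ cover $H$. The image under $F$ of the critical points in $O_m$ is an $F_\sigma$ set, and it suffices to show that $\zeta$ avoids it almost surely.

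Condition on $\zeta':=\sum_{l>m}2^{-l}Z''_ld_l$ and put $Jy:=\sum_{l\le m}2^{-l}y_ld_l$. By the implicit function theorem,
\[
\{(f,y)\in O_m\times\mathbb R^m:F(f)=\zeta'+Jy\}
\]
is a second-countable $C^1$ manifold of dimension $m$. Sard's theorem holds for $C^1$ maps between manifolds of equal dimension. Thus almost every $y$ is a regular value of the projection to $\mathbb R^m$. At any point $(f,y)$ above such a value, the range of $J$ lies in that of $DF(f)$. Since $f\in O_m$, the operator $DF(f)$ is onto, and hence invertible.
\end{proof}

\begin{theorem}[Almost Every Game Is Regular]\label{thm:prev}
For all continuous utilities and every $\varepsilon>0$, the game $\Gamma_{\varepsilon(\xi+\zeta)}$ is regular with probability one. Consequently, the regular games are prevalent in $\mathcal U$.
\end{theorem}
\begin{proof}
Rescaling all utilities preserves regularity, so we take $\varepsilon=1$. By Fubini's theorem, we may fix $\xi$ and $\zeta\in E\cap H$ as in Lemmas \ref{lem:noise} and \ref{lem:sard}. Let $\sigma$ be a BNE of $\Gamma_{\xi+\zeta}$. Its payoff field is $w=\xi+f$, where $f:=\zeta+U(\sigma)\in H$. By Lemma \ref{lem:noise}(a), $\sigma=\beta(w)$ a.e. Thus $F(f)=\zeta$, and $I-DT(f)$ is invertible on $H$.

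We first check (R1). For $h,g\in\mathcal D$, the quotient $t^{-1}\ip{\beta(w+th)-\sigma}{g}$ has a bilinear limit by Lemma \ref{lem:noise}(b). For $h\in E$, $h'\in\mathcal D$, and $t\|h'\|_H\le1$, Lemma \ref{lem:noise}(a) and \eqref{eq:gap} give
\[
\|\beta(w+th)-\beta(w+th')\|_1\le Ct\|h-h'\|,
\]
with $C$ independent of $h,h',t$. The case $h'=0$ bounds the quotient by $C\|h\|\|g\|$, so the limit extends to a bounded bilinear form on $E\times E$. The general case and the density of $\mathcal D$ show that the quotient converges to this form for all $h,g\in E$.

We now check (R2). The additive perturbation cancels in \eqref{eq:L}, so $Lh=DT(f)h$ for $h\in E\cap H$. Since $L$ is compact on $E$ and $DT(f)$ is compact on $H$, the operator $L$ is compact on the Banach space $E\cap H$ with the sum of the two norms. There $I-L$ is injective, and hence onto by the Fredholm alternative. The range of $I-L$ on $E$ therefore contains $\mathcal D$. This range is closed, so $I-L$ is onto $E$, and hence injective on $E$.

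Finally, the law of the perturbation does not depend on the utilities. It thus vanishes on every translate of the set of irregular games.
\end{proof}

\section{Oddness and Convergence under Discretization}
In this section, we show that discretization recovers all equilibria of a regular game. Since $\beta$ is discontinuous and a discretized measure is singular with respect to $\mu$, we first strengthen (R1).

Fix a regular BNE $\sigma$ with $w,Q,L$ as in Definition \ref{def:reg}. Let $E_0$ be the set of rational linear combinations of the $d_m$. We call a sequence $(\nu^n,e_n,t_n)$ in $\mathcal P\times E\times(0,\infty)$ \emph{admissible} if $t_n\to0$ and
\begin{align}
\ip{(\beta(w+t_nh)-\sigma)\nu^n}{g}&=t_n\ip{Qh}{g}+o(t_n)&&\text{for all }h,g\in E_0,\label{eq:A1}\\
\nu^n\{\gamma_w\le M|e_n|\}&=o(t_n)&&\text{for all }M\in\mathbb N.\label{eq:A2}
\end{align}
The field $e_n$ will be a sampling error. By (R1) and \eqref{eq:margin}, the sequence $(\mu,0,t_n)$ is admissible whenever $t_n\to0$.

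\begin{lemma}[Linearization]\label{lem:lin}
Let $(\nu^n,e_n,t_n)$ be admissible, $h_n\in E$ with $\|h_n\|\le1$, and $\eta_n=o(t_n)$. Suppose that $s_n$ is $\nu^n$-a.e.\ an $\eta_n$-best response to $w+e_n+t_nh_n$. Then $\rho_n:=(s_n-\sigma)\nu^n/t_n$ is bounded in $E^*$. If $h_n\to h$ in $E$, then $\rho_n\to Qh$.
\end{lemma}
\begin{proof}
Let $\kappa:=2\sum_a\ip{Q\one_a}{\one_a}$. For $h'\in E_0$ and rational $\epsilon>0$, \eqref{eq:ties} and \eqref{eq:A1} give
\begin{equation}\label{eq:near}
\nu^n\{\gamma_{w+t_nh'}<\epsilon t_n\}\le\kappa\epsilon t_n+o(t_n).
\end{equation}
For large $n$, \eqref{eq:gap} shows that $s_n\ne\sigma$ only where $\gamma_w\le3t_n+2|e_n|$. There, either $\gamma_w<7t_n$ or $\gamma_w\le4|e_n|$. By \eqref{eq:near} and \eqref{eq:A2}, $\rho_n$ is bounded.

Now suppose that $h_n\to h$. Take a rational $\epsilon\in(0,1)$ and $h'\in E_0$ with $\|h-h'\|<\epsilon$. For large $n$, consider a type at which $s_n\ne\beta(w+t_nh')$. If $|e_n|\le\epsilon t_n$ there, then $\gamma_{w+t_nh'}<5\epsilon t_n$ by \eqref{eq:gap}. Otherwise, since one of the two profiles differs from $\sigma$ at this type,
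\[
\gamma_w\le4t_n+2|e_n|\le(4/\epsilon+2)|e_n| .
\]
By \eqref{eq:near} and \eqref{eq:A2}, such types have $\nu^n$-measure at most $5\kappa\epsilon t_n+o(t_n)$. Together with \eqref{eq:A1}, this gives $\limsup_n|\ip{\rho_n-Qh'}{g}|\le10\kappa\epsilon\|g\|$ for $g\in E_0$. Let $\epsilon\to0$, and use the boundedness of $\rho_n$ and the density of $E_0$.
\end{proof}

\begin{lemma}[Local Stability]\label{lem:stab}
There is $c>0$ with the following property. If $g\in E$, $0<\|g\|\le c$, and $s$ is a.e.\ a $c\|g\|$-best response to $w+g$, then
\[
g\ne\alpha(U(s)-w)+(1-\alpha)Lg\qquad\text{for all }\alpha\in[0,1].
\]
In particular, if $s$ is a.e.\ an $\eta$-best response to $U(s)$ and $\|U(s)-w\|\le c$, then $\|U(s)-w\|\le\eta/c$.
\end{lemma}
\begin{proof}
Otherwise, there are counterexamples $(g_n,s_n,\alpha_n)$ for $c=1/n$. Put $t_n:=\|g_n\|$ and $h_n:=g_n/t_n$. By Lemma \ref{lem:lin}, $\rho_n:=(s_n-\sigma)/t_n$ is bounded in $E^*$. Pass to a subsequence along which $\rho_n\to\rho$ and both $Lh_n$ and $\alpha_n$ converge. By \eqref{eq:DU}, $(U(s_n)-w)/t_n\to DU(\sigma)\rho$. The equation for $g_n$ then shows that $h_n$ converges to some $h$ of norm one. Lemma \ref{lem:lin} gives $\rho=Qh$, so the limit of the equation is $h=Lh$. This contradicts (R2). For the last assertion, take $g=U(s)-w$ and $\alpha=1$.
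\end{proof}

Let $\nu\in\mathcal P$ have finite support. We extend an equilibrium $s$ of $\Gamma[\nu]$ to the infinite game by letting every type best respond to it. Define
\[
W(\nu):=\{U(s\nu):s\text{ is an equilibrium of }\Gamma[\nu]\},\qquad\mathcal B(\nu):=\{\beta(v):v\in W(\nu)\},
\]
and let $W:=U(\mathcal B)$. Let $\operatorname{dist}$ denote the Hausdorff distance for $\|\cdot\|_1$. For two pure profiles, $\frac12\|\sigma-\sigma'\|_1$ is the measure of the types that take different actions.

\begin{theorem}[Oddness and Convergence of the Equilibrium Set]\label{thm:odd}
Let $\Gamma$ be regular, as is the case for almost all utilities in $\mathcal U$. Then $\Gamma$ has a finite, odd number of BNE, and all are pure. If finitely supported $\nu^n\in\mathcal P$ converge weakly to $\mu$, then $W(\nu^n)\to W$ in the Hausdorff distance of $E$, and $\operatorname{dist}(\mathcal B(\nu^n),\mathcal B)\to0$.
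\end{theorem}
\begin{proof}
The set $W$ is compact by Lemma \ref{lem:closed} and discrete by Lemma \ref{lem:stab}. Hence it is finite. Every BNE satisfies $\sigma=\beta(U(\sigma))$, so it is pure, and $\mathcal B$ is in bijection with $W$. Take $c$ valid in Lemma \ref{lem:stab} for all $w\in W$. Let $r\le c$ be so small that the open balls $B(w,r)\subset E$, $w\in W$, have disjoint closures.

For $\tau>0$, let $\beta_\tau(v)(\theta)$ be the Euclidean projection of $v(\theta)/\tau$ onto the probability simplex. Its coordinates have the form $\max\{v_a(\theta)/\tau-x,0\}$ for a scalar $x$, so it is a $\tau$-best response to $v$. The map $T_{\nu,\tau}(v):=U(\beta_\tau(v)\nu)$ is jointly continuous in $(\nu,\tau,v)$ and takes values in one compact subset of $E$. By Lemma \ref{lem:closed}, there are a convex neighborhood $\mathcal N$ of $\mu$ in $\mathcal P$ and $\tau_0\in(0,cr]$ such that, for $\nu\in\mathcal N$ and $\tau\le\tau_0$, all fixed points of $T_{\nu,\tau}$ lie in the balls $B(w,r)$.

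We use the Leray--Schauder degree \cite[\S8]{deimling}. By homotopy invariance, the degree of $I-T_{\nu,\tau}$ on $B(w,r)$ is constant over $\mathcal N\times(0,\tau_0]$. At $\nu=\mu$, Lemma \ref{lem:stab} shows that the linear homotopy from $T_{\mu,\tau}$ to $v\mapsto w+L(v-w)$ has no fixed point on the boundary of the ball. Since $L$ is compact and $I-L$ is invertible, the degree is $\pm1$. These degrees add up to the degree on a large ball containing the range of $T_{\mu,\tau}$, which is $1$. Hence $|W|$ is odd.

If $\nu\in\mathcal N$ has finite support, the nonzero degree gives a fixed point $v_\tau\in B(w,r)$ for each $w\in W$ and $\tau\le\tau_0$. Along a sequence $\tau\to0$, the profiles $\beta_\tau(v_\tau)$ converge on the support of $\nu$. Their limit $s$ is an equilibrium of $\Gamma[\nu]$ with $\|U(s\nu)-w\|\le r$. Conversely, Lemma \ref{lem:closed} shows that all of $W(\nu^n)$ is within $r$ of $W$ for large $n$. Since $r$ can be arbitrarily small, $W(\nu^n)\to W$. The convergence of the strategies follows from \eqref{eq:margin}.
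\end{proof}

We next quantify the convergence for two schemes. A \emph{$\delta$-grid} partitions each $\Theta_i$ into finitely many Borel cells of diameter at most $\delta$, and moves the mass of each cell to one of its points. Let $\omega(\delta)$ be the largest change of any $u_i^a$ when each type moves by at most $\delta$. An \emph{$n$-sample} takes $\nu_i^n$ to be the empirical measure of $n$ draws from $\mu_i$, with all $Nn$ draws independent.

\begin{theorem}[Rates of Convergence]\label{thm:rate}
Let $\Gamma$ be regular.
\begin{enumerate}[(a)]
\item There is $C$ such that $\operatorname{dist}(\mathcal B(\nu),\mathcal B)\le C\omega(\delta)$ for all sufficiently small $\delta$ and every $\delta$-grid $\nu$.
\item For each $\epsilon>0$, there is $C_\epsilon$ such that, for every $n$, an $n$-sample satisfies
\[
\operatorname{dist}(\mathcal B(\nu^n),\mathcal B)\le C_\epsilon n^{-1/2}
\]
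on an event of probability at least $1-\epsilon$.
\end{enumerate}
The constants depend on $\Gamma$.
\end{theorem}
\begin{proof}
(a) Grids converge to $\mu$ as $\delta\to0$. By Theorem \ref{thm:odd}, it suffices to consider $w\in W$ and an equilibrium $s$ of $\Gamma[\nu]$ with $\|U(s\nu)-w\|\le c/2$. Let $\bar s$ extend $s$ by constants on the cells. Then $\|U(\bar s)-U(s\nu)\|\le\omega(\delta)$, and $\bar s$ is a.e.\ a $2\omega(\delta)$-best response to $U(\bar s)$. For small $\delta$, Lemma \ref{lem:stab} gives $\|U(\bar s)-w\|\le2\omega(\delta)/c$. By \eqref{eq:gap} and \eqref{eq:margin}, both $\beta(U(s\nu))$ and $\bar s$ are within $C\omega(\delta)$ of $\beta(w)$ in $L^1$.

(b) For $w\in W$, put $\sigma:=\beta(w)$ and $e_n:=U(\sigma\nu^n)-w$. For $M\in\mathbb N$ and $h,g\in E_0$, consider the statistics
\[
X_n:=(\nu^n+\mu)\{\gamma_w\le M|e_n|\},\qquad Y_n:=\sum_{l\ge0}\big|\ip{(\beta(w+2^{-l}h)-\sigma)(\nu^n-\mu)}{g}\big| .
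\]
For fixed $\theta\in\Theta_i$, the vector $e_n(\theta)$ has mean zero and is independent of $\nu_i^n$. Changing one draw changes it by at most $C/n$, so the Efron--Stein inequality \cite[Theorem 3.1]{blm} gives $\mathbb E|e_n(\theta)|^2\le C/n$. By Chebyshev's inequality and \eqref{eq:margin},
\[
\mathbb EX_n\le2\int\min\Big\{1,\frac{CM^2}{n\gamma_w^2}\Big\}d\mu\le2\int_0^1\mu\Big\{\gamma_w\le\frac{CM}{\sqrt{nx}}\Big\}dx=O(n^{-1/2}).
\]
Also by \eqref{eq:margin}, the field $\beta(w+2^{-l}h)-\sigma$ vanishes outside a set of measure $O(2^{-l})$. The $l$-th term of $Y_n$ thus has second moment $O(2^{-l}/n)$, and $\mathbb EY_n=O(n^{-1/2})$. Finally, $\sigma\nu^n\to\sigma$ in probability by the law of large numbers, in a metric for the weak$^*$ topology on bounded sets.

There are countably many choices of $(w,M,h,g)$. Markov's inequality with summable failure probabilities gives events $\mathcal G_n$ of probability at least $1-\epsilon$ with two properties. First, each statistic is at most $n^{-1/2}$ times its own constant, which is independent of $n$. Second, the distances from $\sigma\nu^n$ to $\sigma$ are bounded by a deterministic sequence tending to zero. In particular, $\nu^n\to\mu$ and $e_n\to0$ along any sequence of samples chosen from the events $\mathcal G_n$.

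Suppose that $\sqrt n\operatorname{dist}(\mathcal B(\nu^n),\mathcal B)$ is not uniformly bounded on these events. The distance is at most $2N$. By Theorem \ref{thm:odd}, we can therefore select a subsequence $n\to\infty$, samples in $\mathcal G_n$, a point $w\in W$, and equilibria $s_n$ of $\Gamma[\nu^n]$ such that
\[
w_n:=U(s_n\nu^n)\to w,\qquad\sqrt n\,\|\beta(w_n)-\sigma\|_1\to\infty .
\]
Let $g_n:=U(s_n\nu^n)-U(\sigma\nu^n)$, so that $w_n=w+e_n+g_n$ and $g_n\to0$. By \eqref{eq:gap}, \eqref{eq:margin}, and the bound on $X_n$,
\[
\|\beta(w_n)-\sigma\|_1\le2\mu\{\gamma_w\le4\|g_n\|\}+2\mu\{\gamma_w\le4|e_n|\}\le C\|g_n\|+O(n^{-1/2}).
\]
Hence $\sqrt n\|g_n\|\to\infty$. Choose a power $t_n$ of $2$ with $t_n/2<\|g_n\|\le t_n$. Since $n^{-1/2}=o(t_n)$, the bounds on $X_n$ and $Y_n$, together with (R1), show that $(\nu^n,e_n,t_n)$ is admissible.

By Lemma \ref{lem:lin}, $(s_n-\sigma)\nu^n/t_n$ has a limit $\rho$ along a further subsequence. By \eqref{eq:DU}, $g_n/t_n\to h:=DU(\sigma)\rho$, and $\|h\|\ge1/2$. Lemma \ref{lem:lin} now gives $\rho=Qh$. Thus $h=Lh$, which contradicts (R2).
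\end{proof}

The exponent in (b) cannot be improved over regular games. Take two players with independent uniform types in $[0,1]$ and actions $\{0,1\}$. Action $0$ pays zero, while action $1$ pays $\theta_1-\theta_2$ to player $1$ and pays $1$ to player $2$. This game is regular, with $L=0$. Player $1$'s true cutoff is $1/2$, and his sampled cutoff is the mean of $n$ uniform draws.

\subsection{Algorithm to Approximate All BNE of a Regular Game}
Theorem \ref{thm:rate} justifies the following procedure.
\begin{enumerate}
\item Draw $n$ types for each player and evaluate $u_i^a$ at all sampled type profiles.
\item Solve the finite game $\Gamma[\nu^n]$. For two players, one can use the bilinear program in \cite{hz}.
\item For each equilibrium $s$ found, output the pure profile $\beta(U(s\nu^n))$.
\end{enumerate}
With probability at least $1-\epsilon$, every possible output is within $C_\epsilon n^{-1/2}$ of an exact BNE, whichever equilibrium the solver selects. On the same event, every BNE is that close to a possible output. Our proof gives no explicit value of $C_\epsilon$, and we make no claim about the running time of the second step.

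For the uniform grid of \cite{hz}, the proof of Theorem \ref{thm:rate}(a) also covers the piecewise constant extension $\bar s$. In a regular game, the cumulative strategies used there are therefore uniformly within $C\omega(1/n)+1/n$ of those of a BNE for all large $n$.

\section{Smooth Utilities and Baire Category}\label{sec:smooth}
Smooth utilities form a shy subset of $\mathcal U$, so Theorem \ref{thm:prev} says nothing about them. Throughout this section, $\Theta_i=[0,1]$ with Lebesgue measure.

\begin{theorem}[Generic Smooth Games Are Regular]\label{thm:smooth}
Let $1\le r\le\infty$, and let $b$ be positive and $C^r$. The regular games contain an open dense subset of the space of $C^r$ utilities. For these games, Theorems \ref{thm:odd} and \ref{thm:rate} apply, and the uniform grid with $n$ types has error $O(1/n)$.
\end{theorem}
\begin{proof}
Call a $C^1$ field $w$ \emph{simple} if every type $x$ with $\gamma_w(x)=0$ is interior and has exactly two maximizing actions $a,a'$, with $c_x:=|w_a'(x)-w_{a'}'(x)|>0$. There are then finitely many such cutoffs $x$. Define $\ell_x\in E^*$ by $\ell_x(h):=h_a(x)-h_{a'}(x)$.

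For $h\in E$, replacing $w$ by $w+th$ changes the best response only near the cutoffs. Up to a set of measure $o(t)$, the change near $x$ occurs on an interval of length $t|\ell_x(h)|/c_x$, in favor of the action that $h$ prefers. Thus (R1) holds for $\sigma=\beta(w)$, with $Qh=\sum_x\ell_x(h)\ell_x/c_x$. Condition (R2) becomes
\begin{equation}\label{eq:det}
\det\Big(I-\big(\ell_x(DU(\sigma)\ell_y)/c_y\big)_{x,y}\Big)\ne0 .
\end{equation}
Simple fields form an open set in $C^1$, on which the cutoffs vary continuously. Hence this determinant is continuous in $(u,w)\in C^1\times C^1$.

Let $\mathcal O$ be the set of games in which every BNE has a simple payoff field satisfying \eqref{eq:det}. Suppose that games $u^n$ converge to $u\in\mathcal O$ in $C^1$, and let $\sigma_n$ be a BNE of $u^n$. By Lemma \ref{lem:closed}, a subsequence converges in $E^*$ to a BNE of $u$. The payoff fields converge in $C^1$, because the continuity of $U$ also applies to the kernels $\partial u_i^a/\partial\theta_i$. They are therefore eventually simple and satisfy \eqref{eq:det}. This proves that $\mathcal O$ is open.

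Multiplication by $b$ is a homeomorphism of $C^r$, and polynomials are dense in $C^r$. For density, we may thus assume that all $u_i^a$ are polynomials of degree at most $p$, where $p\ge1$. Let $V$ be the space of polynomial fields of degree at most $p+1$, and define $\Phi:V\to V$ by $\Phi(w):=w-U(\beta(w))$.

Each action is chosen by $\beta(w)$ on a bounded number of intervals whose endpoints are semialgebraic in $w$. Integrals of polynomials are polynomials in these endpoints, so $\Phi$ is semialgebraic. The fields that are not simple lie in a proper algebraic subset $\Sigma\subset V$: some difference $w_a-w_{a'}$ vanishes at an endpoint, has a multiple root, or shares a root with another difference $w_a-w_{a''}$. A semialgebraic map does not increase dimension \cite[Theorem 2.8.8]{bcr}, so $\Phi(\Sigma)$ is Lebesgue null. On $V\setminus\Sigma$, the map $\Phi$ is smooth, with derivative $I-L|_V$ by \eqref{eq:L}. Its critical values there are null by Sard's theorem.

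Choose an arbitrarily small $z\in V$ outside these two null sets, such that different actions of a player have different coefficients of degree $p+1$. Add $z_{a_i}(\theta_i)$ to $u_i^a$. A BNE $\sigma$ of the new game has payoff field $w=z+U(\sigma)$, which has the same coefficients of degree $p+1$ as $z$. Ties therefore occur at finitely many types, so $\sigma=\beta(w)$ a.e.\ and $\Phi(w)=z$. It follows that $w$ is simple and that $I-L$ is injective on $V$. Since $L$ has range in $V$, (R2) holds. The new game belongs to $\mathcal O$.
\end{proof}

The last two results show that neither notion of genericity can replace the other. Let $N=2$ and $b\equiv1$, and label each player's actions $0$ and $1$. We identify a profile with the probability $\sigma:\Omega\to[0,1]$ of action $1$, and write $\Delta(\sigma):=U(\sigma)_1-U(\sigma)_0$ for the interim advantage of that action.

Let $\mathcal S\subset\mathcal U$ be the following set of coordination games. At every type profile, each player's gain from action $1$ is strictly larger when the opponent plays $1$. Whatever the opponent's type and action, this gain is negative at the player's own type $0$ and positive at his own type $1$. The set $\mathcal S$ is open, and it contains the game with gains $\theta_i-3/4+a_j/2$.

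\begin{proposition}[Infinitely Many BNE in the Sense of Category]\label{prop:baire}
The games with infinitely many BNE contain a dense $G_\delta$ subset of $\mathcal S$.
\end{proposition}
\begin{proof}
By Baire's theorem, it suffices to show for each $m$ that the games with at least $m$ BNE contain an open dense subset of $\mathcal S$. Regular games are dense by Theorem \ref{thm:prev}. Take one in $\mathcal S$, a BNE $\sigma$, and $v:=\Delta(\sigma)$. Then $\sigma$ is a.e.\ the indicator of $\{v>0\}$, the set $\{v=0\}$ is null, and $v$ takes both signs on each $\Theta_i$. For small $\delta>0$ and $1\le l\le m$, put
\[
S_l:=\{v\ge-(2l-1)\delta\},\qquad O_l:=\{v>-2l\delta\},
\]
and identify sets with their indicators. Each inclusion in $S_1\subset O_1\subset S_2\subset\dots\subset O_m$ adds a set of positive measure for both players. Hence $\Delta(S_1)<\Delta(O_1)<\dots<\Delta(O_m)$ everywhere. All these functions tend uniformly to $v$ as $\delta\to0$.

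Given $\epsilon>0$, choose $\delta$ so that $\Delta(S_l)>-\epsilon$ on $S_l$ and $\Delta(O_l)<\epsilon$ outside $O_l$. We seek a continuous $z:\Omega\to(-\epsilon,\epsilon)$ such that, for all $l$,
\begin{equation}\label{eq:trap}
z+\Delta(S_l)>0\ \text{ on }S_l,\qquad z+\Delta(O_l)<0\ \text{ outside }O_l .
\end{equation}
At each type these constraints are consistent, because $\theta\in S_l\setminus O_{l'}$ implies $l>l'$ and so $\Delta(S_l)>\Delta(O_{l'})$. A value that works at one type also works nearby, since the constraints are strict and are imposed on closed sets. A partition of unity now gives $z$.

Add $z$ to the utility of action $1$. For small $\epsilon$, the game remains in $\mathcal S$, and the inequalities \eqref{eq:trap} persist in a neighborhood of it. In any game in this neighborhood, monotonicity shows that all best responses to a profile between $S_l$ and $O_l$ again lie between them. This order interval is convex and weak$^*$ compact, so it contains a BNE by the Kakutani--Fan--Glicksberg theorem. The $m$ intervals are disjoint.
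\end{proof}

\begin{proposition}[Finiteness Is Not Prevalent in $C^\infty$]\label{prop:shy}
For every compact set $\mathcal C$ of $C^\infty$ games with two players, two actions, and $b\equiv1$, there is a $C^\infty$ game $u^0$ such that every game in $u^0+\mathcal C$ has a continuum of completely mixed BNE. Hence the games with finitely many BNE contain no prevalent subset of $C^\infty$.
\end{proposition}
\begin{proof}
Let $p_m$, $m\ge0$, be the Chebyshev polynomials on $[0,1]$. Their derivatives of each fixed order grow at most polynomially in $m$. Expand player $i$'s interim advantage in the game $u\in\mathcal C$, against a strategy $\sigma_j$, as $\sum_mc_{i,m}(u,\sigma_j)p_m$. These advantages form a bounded subset of $C^\infty[0,1]$. Hence $|c_{i,m}|\le\alpha_m$ for positive numbers $\alpha_m$ that decay faster than every power of $m$.

Put $q_m:=1/(8(m+1)^2)$ and $\psi_m(\theta):=\cos2\pi(m+1)\theta$. In the game $u^0$, action $0$ pays zero, and action $1$ pays player $i$ the smooth function
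\[
a_j\sum_m\frac{2\alpha_m}{q_m}\,p_m(\theta_i)\psi_m(\theta_j).
\]
Fix $|y|\le1/4$, and consider $\sigma_j(\theta):=\frac12+y\sin2\pi\theta+\sum_mx_m\psi_m(\theta)$ with $|x_m|\le q_m$. Since $\sum_mq_m<1/4$, this strategy is completely mixed. Against it, player $i$'s advantage in $u^0+u$ is
\[
\sum_m\Big(\frac{\alpha_m}{q_m}x_m+c_{i,m}(u,\sigma_j)\Big)p_m .
\]
The map $x\mapsto(-q_mc_{i,m}(u,\sigma_j)/\alpha_m)_m$ sends the compact convex set $\prod_m[-q_m,q_m]\subset\ell^1$ continuously into itself. By Schauder's theorem it has a fixed point, at which every type of player $i$ is indifferent. Doing this for both players gives a BNE, and different values of $y$ give different BNE.

Finally, every Borel probability measure on $C^\infty$ gives positive mass to some compact set. A set containing a translate of every compact set therefore lies in no shy set.
\end{proof}

We do not know whether finiteness is prevalent among $C^r$ utilities for $1\le r<\infty$.

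\begin{thebibliography}{99}
\bibitem{az} R. M. Anderson and W. R. Zame. Genericity with infinitely many parameters. \emph{Advances in Theoretical Economics}, 1(1), 2001.
\bibitem{athey} S. Athey. Single crossing properties and the existence of pure strategy equilibria in games of incomplete information. \emph{Econometrica}, 69:861--889, 2001.
\bibitem{bfo} M. Bichler, M. Fichtl, and M. Oberlechner. Computing Bayes Nash equilibrium strategies in auction games via simultaneous online dual averaging. arXiv:2208.02036.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cg} R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Processes and their Applications}, 126:2323--2366, 2016.
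\bibitem{christensen} J. P. R. Christensen. On sets of Haar measure zero in abelian Polish groups. \emph{Israel Journal of Mathematics}, 13:255--260, 1972.
\bibitem{deimling} K. Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{elk} H. El Kaissi. Strategic repayment on graphons: Which payment freezes survive network sampling. arXiv:2611.38328.
\bibitem{gg} L. Galeati and M. Gubinelli. Noiseless regularisation by noise. arXiv:2003.14264.
\bibitem{gxz} S. Guo, H. Xu, and L. Zhang. Continuous behavioural function equilibria and approximation schemes in Bayesian games with non-finite type and action spaces. arXiv:1710.04968.
\bibitem{hp} F. A. Harang and N. Perkowski. $C^\infty$-regularization of ODEs perturbed by noise. \emph{Stochastics and Dynamics}, 21, 2021.
\bibitem{harsanyi67} J. C. Harsanyi. Games with incomplete information played by ``Bayesian'' players, Part I. \emph{Management Science}, 14:159--182, 1967.
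\bibitem{harsanyi73} J. C. Harsanyi. Oddness of the number of equilibrium points: A new proof. \emph{International Journal of Game Theory}, 2:235--250, 1973.
\bibitem{hz} L. Huang and Q. Zhu. Convergence of Bayesian Nash equilibrium in infinite Bayesian games under discretization. arXiv:2102.12059.
\bibitem{hsy} B. R. Hunt, T. Sauer, and J. A. Yorke. Prevalence: A translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the American Mathematical Society}, 27:217--238, 1992.
\bibitem{mw} P. R. Milgrom and R. J. Weber. Distributional strategies for games with incomplete information. \emph{Mathematics of Operations Research}, 10:619--632, 1985.
\bibitem{rr} R. Radner and R. W. Rosenthal. Private information and pure-strategy equilibria. \emph{Mathematics of Operations Research}, 7:401--409, 1982.
\bibitem{sz} C. Shannon and W. R. Zame. Quadratic concavity and determinacy of equilibrium. \emph{Econometrica}, 70:631--662, 2002.
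\bibitem{smale} S. Smale. An infinite dimensional version of Sard's theorem. \emph{American Journal of Mathematics}, 87:861--866, 1965.
\bibitem{tx} Y. Tao and H. Xu. Risk-averse Bayesian games with an unknown type distribution: Bayesian learning, equilibrium analysis, and finite-sample guarantees. arXiv:2609.08274.
\bibitem{wilson} R. Wilson. Computing equilibria of $N$-person games. \emph{SIAM Journal on Applied Mathematics}, 21:80--87, 1971.
\bibitem{zch} H. Zhang, G. Chen, and Y. Hong. Distributed algorithm for continuous-type Bayesian Nash equilibrium in subnetwork zero-sum games. arXiv:2209.06391.
\end{thebibliography}

\end{document}
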